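# A compact convex relaxation of the Optimal Power Flow problem that goes beyond the rank relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert showed that the optimal power flow (OPF) problem on $n$ buses has a quadratically constrained convex relaxation with $\mathcal O(n)$ variables and constraints whose root bound equals that of the semidefinite rank relaxation. We show that linear size allows a much stronger bound. For every network and every $\varepsilon>0$, we build a relaxation that dominates Lambert's at each node of a spatial branch-and-bound and leaves the same $2n$ equalities to enforce. At each node, its value is also at least the global optimum of the non-convex problem in which an average relative power mismatch $\varepsilon$ is tolerated. On planar networks of bounded degree, and more generally on minor-free ones, it has $2^{\mathcal O(1/\varepsilon)}n$ variables and constraints. The order of the exponent is optimal: on some planar networks, every convex quadratic or semidefinite formulation with this guarantee has size $2^{\Omega(1/\varepsilon)}$.

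## 1. Introduction

The OPF problem asks for the cheapest production plan that meets the demand of an electric network. The network is a connected graph $G=(\mathcal N,\mathcal E)$ with $n\ge2$ buses. We write $N[i]$ for bus $i$ together with its neighbours. The off-diagonal entries of the admittance matrix $\mathbf Y$ are non-zero exactly on the lines.

Bus $i$ has a voltage $V_i=x_i+\mathrm jx_{i+n}$, a load $\mathbf s_i\in\mathbb C$, and a production $s_i=p_i+\mathrm jq_i$ in a compact rectangle $\mathcal S_i$. Its cost $h_i(p_i)$ is a convex quadratic function. At a bus without generator, $\mathcal S_i=\{0\}$ and $h_i=0$. We collect the productions in $y=(p,q)$ and put
$$F_i(x)=\mathbf s_i+V_i\sum_{k\in N[i]}\overline{\mathbf Y_{ik}V_k}.$$
The problem is
$$(OPF)\qquad \min\ h(y)=\sum_i h_i(p_i)\quad\text{s.t.}\quad s_i=F_i(x),\quad \underline{\mathbf v}_i\le|V_i|^2\le\overline{\mathbf v}_i,\quad s_i\in\mathcal S_i\qquad(i\in\mathcal N).$$
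We write $v(\cdot)$ for the optimal value of a problem, with $v=+\infty$ if it is infeasible.

The standard lower bound is the rank relaxation $(SDP)$ [2, 12]. The moment hierarchy strengthens it [9], with semidefinite programs whose size grows quickly. Quadratic convex reformulation transfers a semidefinite bound to a cheaper convex problem that can be used inside a branch-and-bound [7, 8, 16]. Lambert [11] made this transfer compact for OPF. Her family of relaxations has only $2n$ auxiliary variables, and her main theorem states that the best root bound in the family equals $v(SDP)$. It therefore inherits the whole gap of the rank relaxation, and the theorem concerns the root node only.

A different line of work compares a relaxation with the non-convex problem itself. Since feasibility is NP-hard already on trees [13], a tolerance is allowed. Bienstock and Muñoz [5] gave linear programs that solve OPF up to a scaled violation $\varepsilon$ of each constraint. For bounded degree and treewidth $\omega$, their size is $(1/\varepsilon)^{\mathcal O(\omega)}n$. Planar networks can have treewidth of order $\sqrt n$, and this bound is then exponential in $\sqrt n$.

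We use the same tolerance, averaged over the buses. Let $R_i=\sqrt{\overline{\mathbf v}_i}>0$, and let
$$M_i=\sum_{k\in N[i]}|\mathbf Y_{ik}|R_iR_k$$
be the scale of the balance equation of bus $i$. Fix any weights $\pi_i>0$. Problem $(OPF^\varepsilon)$ is obtained from $(OPF)$ by replacing the equations $s_i=F_i(x)$ with
$$\sum_i\pi_i\,|s_i-F_i(x)|\le\varepsilon\sum_i\pi_iM_i. \tag{1}$$
The voltage and production limits are kept exactly. For $\pi_i=1/M_i$, condition (1) says that the average relative mismatch is at most $\varepsilon$.

Our contribution is a family of convex relaxations, defined for every network, with the following properties.

- Its best root bound is at least $\max\{v(SDP),v(OPF^\varepsilon)\}$. At every node it dominates both the relaxation of [11] and $(OPF^\varepsilon)$ restricted to that node (Theorem 1).
- Its size is $2^{\mathcal O(1/\varepsilon)}n$ on networks of bounded degree that exclude a fixed minor, whatever their treewidth and admittances (Theorem 1).
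- On some planar networks, its root bound is within any fixed percentage of the optimum, while the method of [11] needs exponentially many nodes to certify half of the optimum (Proposition 1).
- The exponent $1/\varepsilon$ cannot be improved, and the average in (1) cannot be replaced by a maximum (Theorem 2).

Linear programs over discretized voltages on a tree decomposition come from [5]. Cutting a planar graph at a small average loss goes back to [14, 3], and was applied to spin systems in [4]. Combining these two ideas directly spends $\log(1/\varepsilon)$ bits on each of about $1/\varepsilon$ buses of a bag, which gives a factor $(1/\varepsilon)^{\mathcal O(1/\varepsilon)}$. Our main tool is a discretization whose precision varies from bus to bus and which removes this logarithm (Lemma 2). A non-uniform precision served a similar purpose for the Euclidean travelling salesman problem in [10]. Our lower bound is a reduction from a recent theorem of Pelleriti and Pokutta [17].

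Section 2 describes the discretization. Section 3 builds the family of relaxations, and Section 4 determines its strength. Section 5 presents the hard instances, and Section 6 concludes.

## 2. A compact discretization of the voltages

For a function $c$ on the vertices of a graph, we write $c(S)=\sum_{i\in S}c_i$. We write $\partial U$ for the set of vertices outside $U$ that have a neighbour in $U$.

For a graph $H$ on $\mathcal N$, let $\kappa(H)$ be the least number $\kappa$ with the following property. For all costs $c\ge0$ and masses $m\ge0$ on $\mathcal N$, there is a set $S$ with $c(S)\le\kappa\|c\|_2$ such that every component of $H-S$ has mass at most $m(\mathcal N)/2$. We always have $1\le\kappa(H)\le\sqrt n$.

We will take $H=G^2$, the graph in which two buses are adjacent when they lie in a common set $N[i]$. Separators of cost $\mathcal O(\|c\|_2)$ are known for planar graphs [6] and for minor-free graphs [20]. For completeness we give a short proof, which adapts the argument of Alon, Seymour and Thomas [1].

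**Lemma 1.** *If $G$ has no $K_\nu$ minor and has maximum degree $\Delta$, then $\kappa(G)\le\nu^2$ and $\kappa(G^2)\le(\Delta+1)\nu^2$.*

*Proof.* Let $D=\|c\|_2$, which we may assume positive. Call a set *heavy* if its mass exceeds $m(\mathcal N)/2$. Two heavy sets intersect. Suppose that $G-X$ has a heavy component whenever $c(X)\le\nu^2D$.

Consider families of disjoint connected sets $F,T_1,\dots,T_l$ such that $F$ is heavy, the $T_a$ are pairwise adjacent, $\partial F\subseteq\bigcup_aT_a$, and $c(\partial F\cap T_a)\le\nu D$ for all $a$. The family $F=\mathcal N$, $l=0$ qualifies. Choose one that minimizes $|F|$, and then $l$.

Each $T_a$ has a non-empty set $A_a$ of neighbours in $F$, since otherwise it could be dropped. Hence $l\le\nu-2$. So for every $Z\subseteq F$ with $c(Z)\le\nu D$, the graph $G-(\partial F\cup Z)$ has a heavy component, and this component lies in $F\setminus Z$. For $u\in F$, let $d_a(u)$ be the least cost of a path in $F$ from $A_a$ to $u$, both ends included.

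$\diamond$ Suppose that some $u\in F$ has $d_a(u)\le D$ for all $a$. Let $T$ consist of $u$ and the corresponding paths. It is connected, is adjacent to every $T_a$, and has cost at most $\nu D$. Add $T$ to the family, and replace $F$ by the heavy component of $G-(\partial F\cup T)$. This contradicts minimality.

$\diamond$ Otherwise, let $Z_a(r)=\{u\in F:d_a(u)-c_u\le r<d_a(u)\}$. Since $\int_0^Dc(Z_a(r))\,dr\le\sum_uc_u^2=D^2$, there is $r_a\in[0,D]$ with $c(Z_a(r_a))\le D$. A path in $F$ from $A_a$ to a vertex with $d_a>D$ meets $Z_a(r_a)$, at its first vertex with $d_a>r_a$.

Let $Z=\bigcup_aZ_a(r_a)$, and let $F''$ be the heavy component of $G-(\partial F\cup Z)$. Any vertex of $F''$ has $d_a>D$ for some $a$, and for this $a$ we get $F''\cap A_a=\emptyset$.

Let $T_a'$ be the component of $G[T_a\cup(F\setminus F'')]$ that contains $T_a$. It contains $A_a$. Let $F'\subsetneq F$ be the component of $G[F\setminus T_a']$ that contains $F''$. A vertex of $F'$ adjacent to $T_a'$ must lie in $F''$, and a neighbour of $F''$ in $T_a'$ must lie in $Z$. Thus $c(\partial F'\cap T_a')\le\nu D$. Moreover $\partial F'\subseteq\partial F\cup T_a'$. Replacing $(F,T_a)$ by $(F',T_a')$ contradicts minimality. This proves $\kappa(G)\le\nu^2$.

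For $G^2$, take a separator $S'$ of $G$ for the costs $c_i'=c(N[i])$, and put $S=\bigcup_{i\in S'}N[i]$. Then $c(S)\le c'(S')\le\nu^2(\Delta+1)\|c\|_2$. If two buses outside $S$ lie in $N[i]$, then $i\notin S'$. So each component of $G^2-S$ lies in a component of $G-S'$. $\square$

Recall that a tree decomposition of $H$ is a tree of vertex sets, called bags, in which every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Every clique of $H$ lies in a bag.

The next lemma gives $\beta_i$ bits of precision to bus $i$. The weighted average of the errors $2^{-\beta_i}$ is $\mathcal O(1/L)$, although a whole bag holds only $\mathcal O(\kappa^2L)$ bits. The control of the boundaries in its proof follows the usual construction of tree decompositions from separators [18].

**Lemma 2.** *Let $H$ be a connected graph on $\mathcal N$, let $\kappa=\kappa(H)$, let $w_i>0$ be weights, and let $L\ge1$ be an integer. There are integers $\beta_i\ge0$ and a tree decomposition of $H$ with at most $n$ bags such that*
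$$\beta(J)\le12\kappa^2L\ \text{ for every bag }J,\qquad\sum_iw_i2^{-\beta_i}\le\frac{270}{L}\,w(\mathcal N).$$

*Proof.* For $\tau>0$, put
$$c_\tau(i)=\log_2(1+w_i/\tau),\qquad\Phi_\tau(U)=\sum_{i\in U}c_\tau(i)^2.$$
By concavity of the logarithm, $\Phi_{\tau/\sqrt2}\le2\Phi_\tau$. The *scale* $\tau(U)$ of a non-empty set $U$ is the smallest $\tau\in\{2^{l/2}:l\in\mathbb Z\}$ with $\Phi_\tau(U)\le\kappa^2L^2$. Hence
$$\Phi_{\tau(U)}(U)>\kappa^2L^2/2. \tag{2}$$

$\diamond$ *Construction.* A *piece* is a non-empty connected set $U$ on which $\beta$ is not yet defined, such that $\beta$ is defined on $\partial U$ and $\beta(\partial U)\le8\kappa^2L$. All values of $\beta$ will be at most $L$. The first piece is $\mathcal N$.

To process a piece $U$, put $\tau=\tau(U)$ and apply the definition of $\kappa$ twice. Costs and masses that are not specified are zero.

1. Use the cost $c_\tau$ and the mass $c_\tau^2$ on $U$. We get a set $S_1$ with $c_\tau(S_1\cap U)\le\kappa^2L$.
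2. Use the cost $c_\tau$ on $U$, and use $\beta$ as both cost and mass on $\partial U$. The squared norm of the cost is at most $\kappa^2L^2+L\cdot8\kappa^2L=9\kappa^2L^2$. We get a set $S_2$ with $c_\tau(S_2\cap U)+\beta(S_2\cap\partial U)\le3\kappa^2L$.

Let $S=(S_1\cup S_2)\cap U$, so that $c_\tau(S)\le4\kappa^2L$. Set
$$\beta_i=\min\{L,\lfloor c_\tau(i)\rfloor\}\qquad(i\in S).$$
The bag of $U$ is $\partial U\cup S$. It holds at most $12\kappa^2L$ bits. The children of $U$ are the components $U'$ of $H[U\setminus S]$.

By the choice of $S_1$, each child satisfies $\Phi_\tau(U')\le\Phi_\tau(U)/2\le\kappa^2L^2/2$. Therefore $S\ne\emptyset$ and
$$\tau(U')\le\tau(U)/\sqrt2. \tag{3}$$

We have $\partial U'\subseteq\partial U\cup S$. The vertices of $\partial U'$ outside $S\cup S_2$ lie in $\partial U$, and in the same component of $H-S_2$ as $U'$. They hold at most $4\kappa^2L$ bits. The other vertices of $\partial U'$ hold at most $\beta(S)+\beta(S_2\cap\partial U)\le4\kappa^2L$ bits. So $U'$ is a piece.

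The sets $S$ are non-empty and partition $\mathcal N$, so there are at most $n$ bags. A vertex of $\partial U'$ belongs to the bag of the parent of $U'$, so the bags containing a vertex form a subtree. An edge lies in the bag where the later of its two ends receives its value of $\beta$. We thus have a tree decomposition.

$\diamond$ *Error.* Let $i\in S$ and $s=w_i/\tau$. Then
$$w_i2^{-\lfloor c_\tau(i)\rfloor}\le\frac{2\tau s}{1+s}\le2\tau\ln(1+s)=2\ln2\cdot\tau\,c_\tau(i).$$
Summing over $S$ and over all pieces gives
$$\sum_iw_i2^{-\beta_i}\le2^{-L}w(\mathcal N)+8\ln2\cdot\kappa^2L\sum_U\tau(U). \tag{4}$$

Let $\psi(s)=\log_2^2(1+s)$. Since $\psi$ is increasing,
$$\frac{\psi(s)}s\le(2+\sqrt2)\int_s^{\sqrt2s}\frac{\psi(t)}{t^2}\,dt.$$
Moreover $\int_0^\infty\psi(t)t^{-2}dt=\pi^2/(3\ln^22)$. So the sum of $\psi(s)/s$ over a geometric progression of ratio $\sqrt2$ is at most $24$.

By (3), the pieces that contain a given vertex have distinct scales. With (2), this yields
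$$\frac{\kappa^2L^2}2\sum_U\tau(U)\le\sum_i\sum_{U\ni i}\tau(U)\,\psi\big(w_i/\tau(U)\big)\le24\,w(\mathcal N).$$
The right-hand side of (4) is thus at most $(1+384\ln2)\,w(\mathcal N)/L\le270\,w(\mathcal N)/L$. $\square$

We apply Lemma 2 with
$$H=G^2,\qquad L=\lceil4050/\varepsilon\rceil,\qquad w_i=\sum_{k\in N[i]}\big(\pi_i|\mathbf Y_{ik}|+\pi_k|\mathbf Y_{ki}|\big)R_iR_k.$$
Note that $w(\mathcal N)=2\sum_i\pi_iM_i$.

For each bus $i$, cut $[-R_i,R_i]^2$ into $4^{\beta_i}$ equal closed squares. The *cells* of bus $i$ are the non-empty intersections of these squares with the annulus $\underline{\mathbf v}_i\le|V_i|^2\le\overline{\mathbf v}_i$. A cell has diameter at most $3R_i2^{-\beta_i}$. So if the voltages of $x$ and $x'$ lie in the same cells at all buses of $N[i]$, then
$$|F_i(x)-F_i(x')|\le\eta_i:=3\sum_{k\in N[i]}|\mathbf Y_{ik}|R_iR_k\big(2^{-\beta_i}+2^{-\beta_k}\big). \tag{5}$$
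By Lemma 2,
$$\sum_i\pi_i\eta_i=3\sum_iw_i2^{-\beta_i}\le\frac{1620}L\sum_i\pi_iM_i\le\frac25\,\varepsilon\sum_i\pi_iM_i. \tag{6}$$

## 3. Building a compact family of equivalent formulations

A node of the branch-and-bound is a box $B=[\ell,u]\subseteq\mathbb R^{2n}$ contained in the root box $B_0=\{x:|x_i|,|x_{i+n}|\le R_i\}$. We write $(OPF(B))$ and $(OPF^\varepsilon(B))$ for the problems with the additional constraint $x\in B$.

We first recall the family of [11]. Write the $2n$ real balance equations as $x^TA_rx+a_r^Ty=b_r$, with $A_r$ symmetric. Introduce variables $z\in\mathbb R^{2n}$ for the squares $x_l^2$, and the convex constraints
$$s_i\in\mathcal S_i,\qquad\underline{\mathbf v}_i\le z_i+z_{i+n}\le\overline{\mathbf v}_i, \tag{7}$$
$$\pm\big(x^TA_rx+a_r^Ty-b_r\big)-\lambda_{\min}(\pm A_r)\sum_{l=1}^{2n}(x_l^2-z_l)\le0, \tag{8}$$
$$x_l^2\le z_l\le(\ell_l+u_l)x_l-\ell_lu_l. \tag{9}$$
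For $(\phi,\gamma)\in\mathbb R^{2n}\times\mathbb R^n$, let
$$g_{\phi,\gamma}(x,y,z)=\sum_r\phi_r\big(x^TA_rx+a_r^Ty-b_r\big)+\sum_i\gamma_i\big(x_i^2+x_{i+n}^2-z_i-z_{i+n}\big).$$
Call $(\phi,\gamma)$ *admissible* if $Q_{\phi,\gamma}=\sum_r\phi_rA_r+\mathrm{diag}(\gamma,\gamma)\succeq0$. In that case $g_{\phi,\gamma}$ is convex. Lambert's relaxation is
$$(\overline{OPF}_{\phi,\gamma}(B))\qquad\min\ h(y)+g_{\phi,\gamma}(x,y,z)\quad\text{s.t. (7)–(9)}.$$

We now add the discretization. Fix a reference point in every cell. A *labelling* of a set of buses chooses one cell for each of them. Since $N[i]$ is a clique of $G^2$, we can fix a bag $J(i)\supseteq N[i]$.

For a labelling $\sigma$ of $J(i)$, let $\hat F_{i\sigma}$ be the value of $F_i$ at the reference points of $\sigma$. Define the rectangle
$$T_{i\sigma}=\{s\in\mathcal S_i:\ |\mathrm{Re}(s-\hat F_{i\sigma})|\le\eta_i,\ |\mathrm{Im}(s-\hat F_{i\sigma})|\le\eta_i\}.$$
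If it is not empty, let $\hat h_{i\sigma}$ be the minimum of $h_i(\mathrm{Re}\,s)$ over it.

A labelling $\sigma$ of a bag $J$ is *forbidden* in two cases: if $T_{i\sigma}=\emptyset$ for some $i$ with $J(i)=J$, or if the cell of some bus $k\in J$ misses the rectangle that $B$ prescribes for $V_k$.

We introduce a variable $\mu_{J\sigma}$ for each bag $J$ and each labelling $\sigma$ of $J$, and a cost variable $t_i$ for each bus. The constraints are
$$\mu\ge0,\qquad\sum_\sigma\mu_{J\sigma}=1,\qquad\mu_{J\sigma}=0\ \text{ if $\sigma$ is forbidden}, \tag{10}$$
$$\mu_J\text{ and }\mu_{J'}\text{ have the same marginal on }J\cap J'\qquad(J,J'\text{ adjacent bags}), \tag{11}$$
$$s_i\in\sum_\sigma\mu_{J(i)\sigma}T_{i\sigma},\qquad t_i\ge\sum_\sigma\mu_{J(i)\sigma}\hat h_{i\sigma},\qquad t_i\ge h_i(p_i). \tag{12}$$
The sums in (12) run over the labellings with $T_{i\sigma}\neq\emptyset$. The first condition in (12) amounts to four linear inequalities. Our family is
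$$(R_{\phi,\gamma}(B))\qquad\min\ \sum_it_i\quad\text{s.t. (7)–(12) and } g_{\phi,\gamma}(x,y,z)\le0.$$

Constraints (10)–(12) are written once, before any relaxation is solved. From one node to another, only the secants in (9) and the list of variables fixed to zero in (10) change.

## 4. Computing a sharp convex relaxation

The rank relaxation $(SDP)$ minimizes $h(y)$ subject to $s_i\in\mathcal S_i$, $\underline{\mathbf v}_i\le\omega_i\le\overline{\mathbf v}_i$, $X\succeq0$, and
$$\langle A_r,X\rangle+a_r^Ty=b_r,\qquad X_{ii}+X_{i+n,i+n}=\omega_i. \tag{13}$$
Let $(SDP^+)$ be the problem of minimizing $\sum_it_i$ subject to the same constraints and to (10)–(12) for the box $B_0$. Clearly $v(SDP^+)\ge v(SDP)$.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\kappa=\kappa(G^2)$. For every admissible $(\phi,\gamma)$ and every box $B\subseteq B_0$, the following statements hold.*

*i) Problem $(R_{\phi,\gamma}(B))$ is a quadratically constrained convex problem with $2^{\mathcal O(\kappa^2/\varepsilon)}n$ variables and constraints. This is $2^{\mathcal O(1/\varepsilon)}n$ on networks of bounded degree that exclude a fixed minor.*

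*ii) Adding the $2n$ equalities $z_l=x_l^2$ makes it equivalent to $(OPF(B))$.*

*iii) Its value satisfies*
$$\max\big\{v(\overline{OPF}_{\phi,\gamma}(B)),\ v(OPF^\varepsilon(B))\big\}\ \le\ v(R_{\phi,\gamma}(B))\ \le\ v(OPF(B)).$$

*iv) At the root node,*
$$\sup_{(\phi,\gamma)\text{ admissible}}v(R_{\phi,\gamma}(B_0))\ =\ v(SDP^+)\ \ge\ \max\{v(SDP),\,v(OPF^\varepsilon)\}.$$

No constraint qualification is assumed, and the proof does not use the theorem of [11].

*Proof.* $\diamond$ *Part i).* There are at most $n$ bags, and a bag $J$ has at most $4^{\beta(J)}\le2^{24\kappa^2L}$ labellings. For each edge of the tree, (11) has one equation per labelling of $J\cap J'$. Constraints (7)–(9) and (12) number $\mathcal O(n)$. The last claim follows from Lemma 1.

$\diamond$ *Part ii).* If $z_l=x_l^2$ for all $l$, then (7)–(9) say that $(x,y)$ is feasible for $(OPF(B))$, and (12) gives $\sum_it_i\ge h(y)$.

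Conversely, let $(x,y)$ be feasible for $(OPF(B))$. Put $z_l=x_l^2$ and $t_i=h_i(p_i)$. Choose for each bus a cell that contains $V_i$, and let $\mu_J$ be the unit mass at the resulting labelling of $J$. By (5), $s_i=F_i(x)$ belongs to the corresponding rectangle $T_{i\sigma}$. So none of these labellings is forbidden, and (10)–(12) hold. Finally $g_{\phi,\gamma}=0$. We obtain a feasible point of value $h(y)$.

$\diamond$ *Part iii).* The upper bound follows from ii). Let $(x,y,z,t,\mu)$ be feasible for $(R_{\phi,\gamma}(B))$. Then $(x,y,z)$ satisfies (7)–(9), and
$$\sum_it_i\ge h(y)\ge h(y)+g_{\phi,\gamma}(x,y,z).$$
This gives the first lower bound.

For the second, we use the junction tree construction [19]. Draw a labelling of the root bag according to its distribution $\mu_J$. Going down the tree, draw the labelling of each bag $J'$ according to $\mu_{J'}$, conditionally on the labels it shares with its parent. By (11) and the subtree property, we obtain a random labelling $\sigma$ of $\mathcal N$ whose restriction to each bag $J$ has law $\mu_J$.

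By (12), the expectation of $\sum_i\hat h_{i\sigma}$ is at most $\sum_it_i$. Fix an outcome $\sigma$ of positive probability with $\sum_i\hat h_{i\sigma}\le\sum_it_i$. None of its restrictions is forbidden. We can therefore choose $\tilde x\in B$ with each voltage in its cell, and productions $\tilde s_i\in T_{i\sigma}$ of cost $\hat h_{i\sigma}$. By (5),
$$|\tilde s_i-F_i(\tilde x)|\le|\tilde s_i-\hat F_{i\sigma}|+|\hat F_{i\sigma}-F_i(\tilde x)|\le(\sqrt2+1)\eta_i\le\tfrac52\eta_i.$$
By (6), this point satisfies (1). It is feasible for $(OPF^\varepsilon(B))$, and its cost is at most $\sum_it_i$.

$\diamond$ *Part iv), the supremum is at most $v(SDP^+)$.* Let $(X,y,\omega,t,\mu)$ be feasible for $(SDP^+)$. As in [11], take $x=0$ and $z_l=X_{ll}$. Constraints (7) and (9) hold. By (13), the left-hand side of (8) equals
$$-\langle\pm A_r-\lambda_{\min}(\pm A_r)I,\,X\rangle\le0,$$
and $g_{\phi,\gamma}=-\langle Q_{\phi,\gamma},X\rangle\le0$. So the point is feasible for $(R_{\phi,\gamma}(B_0))$, with the same value.

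$\diamond$ *Part iv), the supremum is at least $v(SDP^+)$.* Let $\alpha<v(SDP^+)$. Let $\mathcal C$ be the set of vectors $\big((b_r-a_r^Ty)_r,\omega\big)$ such that $\underline{\mathbf v}\le\omega\le\overline{\mathbf v}$ and some $(t,\mu)$ satisfies (10)–(12) with $\sum_it_i\le\alpha$. This set is convex and compact. If it is empty, every admissible pair gives a value of at least $\alpha$.

Otherwise, consider the convex cone
$$\mathcal K=\Big\{\big((\langle A_r,X\rangle)_r,\ (X_{ii}+X_{i+n,i+n})_i\big):X\succeq0\Big\}.$$
It is closed, because its last $n$ coordinates sum to the trace of $X$. It is disjoint from $\mathcal C$, by the choice of $\alpha$. So some linear form $(\phi,\gamma)$ is non-negative on $\mathcal K$ and negative on $\mathcal C$. The first property says that $(\phi,\gamma)$ is admissible.

Suppose that a feasible point of $(R_{\phi,\gamma}(B_0))$ has value at most $\alpha$, and put $\omega_i=z_i+z_{i+n}$. The second property gives
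$$g_{\phi,\gamma}=x^TQ_{\phi,\gamma}x-\Big(\sum_r\phi_r(b_r-a_r^Ty)+\gamma^T\omega\Big)>0,$$
which is a contradiction. Hence $v(R_{\phi,\gamma}(B_0))\ge\alpha$. This proves the equality in iv), and the inequality then follows from iii). $\square$

**Corollary 1.** *a) If $(\phi^*,\gamma^*)$ are optimal Lagrange multipliers of (13) in $(SDP^+)$, they attain the supremum in iv).*

*b) For any admissible parameters, the root bound tends to $v(OPF)$ as $\varepsilon\to0$.*

*c) Suppose that $\rho\ge0$ is an exact penalty, that is, $v(OPF)\le h(y)+\rho\sum_i\pi_i|s_i-F_i(x)|$ for all $(x,y)$ within the voltage and production limits. Then the root gap is at most $\rho\varepsilon\sum_i\pi_iM_i$.*

*Proof.* For a), the Lagrangian is bounded below in $X\succeq0$, so $Q_{\phi^*,\gamma^*}\succeq0$. Evaluating it at $X=xx^T$ and $\omega_i=z_i+z_{i+n}$ shows that every feasible point of $(R_{\phi^*,\gamma^*}(B_0))$ satisfies $\sum_it_i\ge\sum_it_i+g_{\phi^*,\gamma^*}\ge v(SDP^+)$. For b), compactness gives $v(OPF^\varepsilon)\to v(OPF)$, and we apply iii). Part c) follows from iii) and (1). $\square$

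The method is summarized below. If the multipliers of Step 2 are not available, any admissible pair, including zero, keeps properties i)–iii).

> **Algorithm 1.**
> **Step 1.** Compute the bags and the precisions by Lemma 2, and write (10)–(12).
> **Step 2.** Solve $(SDP^+)$ once, and deduce $(\phi^*,\gamma^*)$.
> **Step 3.** Enforce the $2n$ equalities $z_l=x_l^2$ by a spatial branch-and-bound with the bounds $v(R_{\phi^*,\gamma^*}(B))$.

## 5. Some hard instances

In this section, $\pi_i=1$ and all loads are zero. We first show that the gain over [11] can be almost the whole optimal value.

Take any connected graph on $m$ buses, for instance a grid, and attach one pendant bus to each of them. Let $\Delta$ be the maximum degree of the resulting network. Put $\mathbf Y_{ik}=\mathrm j$ on every line, $\mathbf Y_{ii}=-\mathrm j\deg(i)$, and $|V_i|=1$. The original buses have zero cost and limits $|p_i|,|q_i|\le2\Delta$. The pendant buses have cost $p_i^2$ and limits $|p_i|\le1$, $q_i=1$.

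**Proposition 1.** *On this network, $v(OPF)=m$ and $v(SDP)=0$, while $v(R_{\phi,\gamma}(B_0))\ge(1-8\Delta\varepsilon)m$ for all admissible parameters. A branch-and-bound based on $(\overline{OPF}_{\phi,\gamma}(B))$ needs at least $2^{m/2}$ leaves to certify the bound $m/2$, even if $(\phi,\gamma)$ is re-optimized at every node.*

*Proof.* At a pendant bus $i$ attached to $k$, the mismatch is $e_i=|p_i+\mathrm jV_i\overline{V_k}|\ge1-|p_i|$. Hence $p_i^2\ge1-2e_i$. This gives $v(OPF)\ge m$. Since $\sum_iM_i\le4\Delta m$, it also gives $v(OPF^\varepsilon)\ge(1-8\Delta\varepsilon)m$, and Theorem 1 applies.

There are $2^m$ feasible points with voltage $1$ at the original buses and $\pm\mathrm j$ at the pendant ones. They all have cost $m$. Averaging their pairs $(xx^T,y)$ gives a solution of $(SDP)$ of cost $0$.

Suppose that a box $B$ contains some of these points, and that they vary at exactly $d$ pendant buses. Then $B$ contains all $2^d$ sign patterns at these buses. The average of the corresponding triples $(x,y,z)$ satisfies (7)–(9). It has $h=m-d$, and $g_{\phi,\gamma}\le0$ by convexity. A leaf with bound at least $m/2$ therefore has $d\le m/2$, and contains at most $2^{m/2}$ of the $2^m$ points. $\square$

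We now prove that the size in Theorem 1 has the right exponent. Fix a network and its limits. A *formulation* is a spectrahedron, together with an affine map to the space of active productions whose image $\mathcal P$ contains the vector $p$ of every feasible solution of $(OPF)$. Its *size* is the order of its linear matrix inequality; linear equations are free. It is *$\varepsilon$-tight* if $\inf_{p\in\mathcal P}c^Tp\ge v(OPF^\varepsilon)$ for every linear cost $c^Tp$.

By Schur complements, a quadratically constrained convex set has a size polynomial in its number of variables and constraints. For linear costs, the first condition in (12) implies the second with $t_i=c_ip_i$, so $t$ can be eliminated. Thus $(R_{0,0}(B_0))$ is an $\varepsilon$-tight formulation.

**Theorem 2.** *For every sufficiently small $\varepsilon$, there is a planar network with $n=\Theta(\varepsilon^{-2})$ buses, maximum degree $8$ and identical lines, on which every $\varepsilon$-tight formulation has size $2^{\Omega(1/\varepsilon)}$.*

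*Moreover, there is a constant $\varepsilon_0>0$ such that, if (1) is replaced by $|s_i-F_i(x)|\le\varepsilon_0M_i$ for every $i$, a tight formulation on these networks has size $2^{\Omega(\sqrt n)}$.*

We use the following result of Pelleriti and Pokutta [17, Main Theorem 2, with guarantees $(m/8,m/4)$].

> There is an integer $D$ such that, for every large $N$, there is a binary matrix $A$ with $m=DN$ rows and $3N$ columns, with three ones per row and $D$ ones per column, that has the following property. Let $\mathrm{viol}_b(u)$ be the number of equations of $Au=b$ over $\mathbb F_2$ that $u$ violates. Suppose that a spectrahedron contains a point $P_u$ for each $u$. Suppose that for each $b$ there is an affine function $\Lambda_b$ with $\Lambda_b(P_u)=\mathrm{viol}_b(u)$ for all $u$, and that $\Lambda_b\ge m/8$ on the spectrahedron whenever $\min_u\mathrm{viol}_b(u)\ge m/4$. Then the spectrahedron has size $2^{\Omega(m)}$.

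Laying out an instance with $m$ constraints on an $\mathcal O(m)\times\mathcal O(m)$ grid is a familiar way to bound planar approximation schemes from below [15]. Here the crossings have to be realized by the power flow equations.

*Proof of Theorem 2.* $\diamond$ *A bilinear form.* For equation $j$, on the variables $u_{j_1},u_{j_2},u_{j_3}$, add binary variables $u_j'$ and $u_j''$. Consider
$$f_b=\sum_j\Big[(u_{j_1}+u_{j_2}+u_{j_3}-u_j'-2u_j'')^2+(u_j'-b_j)^2\Big].$$
We have $f_b\ge\mathrm{viol}_b(u)$. Equality holds when $u_j'$ and $u_j''$ are the binary digits of $u_{j_1}+u_{j_2}+u_{j_3}$, a choice that does not depend on $b$.

Pass to sign variables $\zeta\in\{\pm1\}^{N_0}$, where $N_0=3N+2m$. Then $f_b=f_0+l^T\zeta+\zeta^TE\zeta$, where $\|l\|_\infty$ and the absolute row sums of the symmetric matrix $E$ are at most a constant $\Gamma_0$ that depends only on $D$.

Add $N_0$ further signs, with mean $\bar r$, and consider
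$$f_0+\bar r\,l^T\zeta+\zeta^TE\zeta+\Gamma_0N_0(1-\bar r^2).$$
This equals $f_b(\zeta)$ when $\bar r=1$. Since $1-\bar r^2\ge1-|\bar r|$, it is always at least $\min\{f_b(\zeta),f_b(-\zeta)\}$. It has the form $c_b+\xi^TE_b\xi$, where $\xi\in\{\pm1\}^K$, $K=2N_0\le10m$, and $E_b$ is symmetric with bounded absolute row sums.

Subtracting a constant multiple of the identity from $E_b$ and adjusting $c_b$, we may assume that $E_b\preceq0$ and that its absolute row sums are at most a constant $\Gamma$. Then $2\xi^TE_b\xi'\ge\xi^TE_b\xi+\xi'^TE_b\xi'$. A bilinear form attains its minimum over cubes at sign vectors, so
$$c_b+\xi^TE_b\xi'\ge\min_u\mathrm{viol}_b(u)\qquad\text{for all }\xi,\xi'\in[-1,1]^K. \tag{14}$$
Moreover, each $u$ has a sign vector $\xi(u)$, independent of $b$, with $c_b+\xi(u)^TE_b\xi(u)=\mathrm{viol}_b(u)$.

$\diamond$ *The network.* Take a square grid with $2K\times2K$ faces, and place the following buses.

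- At each corner, a generator with $|V|^2=1$ and $|p|,|q|\le16$.
- On each side, a bus without generator, with $|V|^2=1/2$, joined to the two ends of the side.
- In each face, a bus without generator, with $|V|^2=1/4$, joined to the four corners of the face.

These are the only lines. Put $\mathbf Y_{ik}=-1$ on each line and $\mathbf Y_{ii}=\deg(i)$. The network is planar, has maximum degree $8$, and has $n=(4K+1)^2$ buses. We have $M_i\le16$, and the production limits never exclude a voltage vector.

At a bus without generator, the balance equation says that the voltage is the mean of the neighbouring voltages. On a side, this forces the ratio of the two end voltages, taken rightwards or upwards, to be $\mathrm j\sigma$ with $\sigma=\pm1$. We call $\sigma$ the sign of the side.

Consider a face whose bottom, top, left and right sides have signs $\sigma,\tilde\sigma,\sigma',\tilde\sigma'$. Computing the upper right voltage in two ways gives $\sigma\tilde\sigma'=\sigma'\tilde\sigma$. The sum of the four corner voltages has squared modulus
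$$|1+\mathrm j\sigma+\mathrm j\sigma'-\sigma\tilde\sigma'|^2=4+2\sigma(\sigma'-\tilde\sigma').$$
This must equal $4$. So the constraint of the face holds exactly when its opposite sides have equal signs. In particular, any choice of one horizontal sign per column of faces and one vertical sign per row of faces gives a feasible solution.

Group the faces into $K\times K$ *blocks* of $2\times2$ faces. Let $p_{aa'}$ be the active production at the central corner of the block in column $a$ and row $a'$. Let $\xi\in\{-1,0,1\}$ be half the difference between the signs of the sides to the right and to the left of this corner. Define $\xi'$ in the same way from the sides above and below it.

Divide all voltages by that of the central corner. Its two horizontal neighbours in the grid then have voltages $U_1,U_2\in\{\pm\mathrm j\}$ with sum $2\mathrm j\xi$. Its two vertical neighbours have voltages $U_1',U_2'\in\{\pm\mathrm j\}$ with sum $2\mathrm j\xi'$. The four adjacent side buses have real part $1/2$, and the four adjacent face buses have voltages $(1+U_k)(1+U'_{k'})/4$. Therefore
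$$p_{aa'}=8-4\cdot\tfrac12-\tfrac14\big(4+(2\mathrm j\xi)(2\mathrm j\xi')\big)=5+\xi\xi'. \tag{15}$$

It follows that for each $u$ there is a feasible solution with $p_{aa'}=5+\xi_a(u)\xi_{a'}(u)$ for all $a,a'$. Let $P_u$ be a point of the formulation that maps to it, and define
$$\Lambda_b=c_b+\sum_{a,a'}(E_b)_{aa'}(p_{aa'}-5).$$
Then $\Lambda_b(P_u)=\mathrm{viol}_b(u)$.

$\diamond$ *Points with a small mismatch.* For any voltages with the prescribed magnitudes, define the sign of a side as that of the imaginary part of its ratio, with value $+1$ if this part is zero. Let $\theta=1/(160\Gamma)$.

The balance equations used to derive (15) involve only the $25$ buses of one block. Their voltages range over a compact set, and the signs are locally constant near exact solutions. So there is $\delta>0$, independent of $K$, with the following property. If the total mismatch at the buses of a block is at most $\delta$, then opposite sides of each of its faces have equal signs, and (15) holds up to an error $\theta$. Call such a block *good*.

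Take a feasible point of $(OPF^\varepsilon)$. Its total mismatch is at most $16n\varepsilon\le400K^2\varepsilon$, and each bus lies in at most four blocks. So the number $k$ of bad blocks is at most $1600K^2\varepsilon/\delta$.

Vertically adjacent blocks share their horizontal sides along their common boundary. Hence, in a column $a$ of good blocks, $\xi$ has a common value $\xi_a$. Likewise, in a row $a'$ of good blocks, $\xi'$ has a common value $\xi'_{a'}$. Put $\xi_a=0$ for the other columns and $\xi'_{a'}=0$ for the other rows.

The quantity $|p_{aa'}-5-\xi_a\xi'_{a'}|$ is at most $\theta$ outside at most $k$ rows and $k$ columns, and at most $21$ on them. By (14),
$$\Lambda_b\ge\min_u\mathrm{viol}_b(u)-\theta\Gamma K-42\Gamma k. \tag{16}$$
Here $\theta\Gamma K\le m/16$. There is a constant $c_1>0$ such that $42\Gamma k\le m/16$ whenever $K\le c_1/\varepsilon$. Choose $N$ as large as possible under this condition, so that $m=\Theta(1/\varepsilon)$ and $n=\Theta(\varepsilon^{-2})$.

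If $\min_u\mathrm{viol}_b(u)\ge m/4$, then (16) gives $\Lambda_b\ge m/8$ at every feasible point of $(OPF^\varepsilon)$. Up to an additive constant, $\Lambda_b$ is a linear cost. So $\Lambda_b\ge m/8$ on every $\varepsilon$-tight formulation. By [17], its size is $2^{\Omega(m)}=2^{\Omega(1/\varepsilon)}$.

For the second claim, take $\varepsilon_0=\delta/400$. Every block is then good, so (16) holds with $k=0$ for every $N$. The size is again $2^{\Omega(m)}=2^{\Omega(\sqrt n)}$. $\square$

## 6. Conclusion

The rank relaxation is not the limit of linear-size convex relaxations of the OPF problem. On minor-free networks of bounded degree, a relaxation of size $2^{\mathcal O(1/\varepsilon)}n$ keeps the bound of [11] at every node. It also reaches the global optimum of the problem with average mismatch $\varepsilon$. No convex quadratic or semidefinite formulation gives this guarantee with an exponent of smaller order.

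These results are theoretical. Our constants are far too large for direct use, and we report no experiments. On networks where $\kappa(G^2)$ is unbounded, Theorem 1 remains valid, but its size bound is no longer linear. It remains open whether the degree bound can be removed, and whether (10)–(12) can be generated adaptively at a practical cost.

## References

[1] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3:801–808, 1990.

[2] X. Bai, H. Wei, K. Fujisawa, Y. Wang. Semidefinite programming for optimal power flow problems. *Int. J. Electr. Power Energy Syst.* 30:383–392, 2008.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41:153–180, 1994.

[4] N. Bansal, S. Bravyi, B. M. Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. *Quantum Inf. Comput.* 9:701–720, 2009.

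[5] D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28:1121–1150, 2018. arXiv:1501.00288.

[6] H. N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. *Algorithmica* 28:51–75, 2000.

[7] S. Elloumi, H. Godard, A. Lambert, J. Maeght, M. Ruiz. Global optimality of optimal power flow using quadratic convex optimization. *CoDIT*, 2019.

[8] S. Elloumi, A. Lambert. Global solution of non-convex quadratically constrained quadratic programs. *Optim. Methods Softw.* 34:98–114, 2019.

[9] C. Josz, J. Maeght, P. Panciatici, J. C. Gilbert. Application of the moment-SOS approach to global optimization of the OPF problem. *IEEE Trans. Power Syst.* 30:463–470, 2015.

[10] S. Kisfaludi-Bak, J. Nederlof, K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. *FOCS*, 2021.

[11] A. Lambert. A tight compact quadratically constrained convex relaxation of the Optimal Power Flow problem. arXiv:2105.00453, 2021. Journal version: *Comput. Oper. Res.* 166:106626, 2024.

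[12] J. Lavaei, S. H. Low. Zero duality gap in optimal power flow problem. *IEEE Trans. Power Syst.* 27:92–107, 2012.

[13] K. Lehmann, A. Grastien, P. Van Hentenryck. AC-feasibility on tree networks is NP-hard. *IEEE Trans. Power Syst.* 31:798–801, 2016.

[14] R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9:615–627, 1980.

[15] D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.

[16] C. J. Nohra, A. U. Raghunathan, N. V. Sahinidis. SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721, 2021.

[17] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[18] N. Robertson, P. D. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory Ser. B* 63:65–110, 1995.

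[19] M. J. Wainwright, M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1:1–305, 2008.

[20] Weighted treewidth on minor-free graphs: combinatorics and approximation. arXiv:2612.17200, 2026.
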